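\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{A Short Proof of the Sample Complexity Bound for Additive Transfer Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an additive transfer bandit, a learner samples source arms in order to find a
near-optimal target arm, each target mean being a known additive function of the
source means. Neopane, Ramdas and Singh introduced the T-LUCB algorithm for this
problem and bounded its stopping time. We give a short, direct proof of their
bound, with no case analysis. Its core is one chain of inequalities, which shows
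that until the algorithm stops, two overlapping confidence intervals, each longer
than $\epsilon$, cover the gap between the two best target means. The same proof
replaces $\epsilon/2$ by $\epsilon$ in the bound, and replaces the midpoint of
that gap by any of its points.
\end{abstract}

\section{Introduction}
This note concerns best arm identification (BAI) when the arms to be compared
cannot be sampled. Information about these \emph{target} arms comes from a set of
\emph{source} arms through a known \emph{transfer function}. The main theorem of
Neopane, Ramdas and Singh \cite{nrs} bounds the number of rounds that their
T-LUCB algorithm needs when this function is additive. We give a simpler proof of
that theorem, in a slightly stronger form.

\paragraph{Some Motivating Examples}
In each round T-LUCB selects a \emph{leader}, which has the highest lower
confidence bound, and a \emph{challenger}, which has the highest upper confidence
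bound among the other target arms. The analysis must show that one of them still
has a long interval. Two configurations with target means $(1,0)$ suggest where
to look.
\begin{itemize}
\item \textbf{A Short Leader.} If the intervals are $[-2,2]$ and $[-0.1,0.1]$,
then arm $2$ leads. Its interval is short and lies inside the challenger's, which
covers both means.
\item \textbf{A Long Leader.} If the intervals are $[0,2]$ and $[-0.2,0.2]$, then
arm $1$ leads. Its interval is needed to cover the gap between the means, and it
has the highest upper bound.
\end{itemize}
The leader is needed only when it also has the highest upper bound. We therefore
pair the challenger with \emph{the arm of highest upper bound}, which may be the
challenger itself. Both members of this pair satisfy the same inequalities, so no
configurations have to be distinguished.

\paragraph{Paper Outline}
Section~\ref{sec:setup} fixes the model and Section~\ref{sec:related} discusses
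earlier analyses. Section~\ref{sec:alg} recalls T-LUCB,
Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{app:comparison} compares our statement and argument with
the original ones. Appendix~\ref{app:proofs} contains the proofs.

\section{Problem Setup}\label{sec:setup}
\textbf{Transfer Best Arm Identification.}
There are $n$ source arms and $m\ge2$ target arms. A pull of source arm
$i\in[n]=\{1,\dots,n\}$ returns an independent sample from a distribution with
unknown mean $\mu_i\in\mathbb R$. Target arm $a\in[m]$ has mean
\[
 \nu_a=\sum_{i=1}^n f_{a,i}(\mu_i),
\]
where the functions $f_{a,i}:\mathbb R\to[-\infty,\infty]$ are known. For the
analysis we label the target arms so that $\nu_1\ge\nu_2\ge\dots\ge\nu_m$. Given
$\epsilon\ge0$ and $\delta\in(0,1)$, the learner should stop and return an arm
$a$ with $\nu_a+\epsilon\ge\nu_1$, with probability at least $1-\delta$. When
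$\epsilon=0$ we take $\nu_1>\nu_2$. We keep the two running examples of
\cite{nrs}.

\textbf{Property Testing.}
Sets $\cC_i\subseteq\mathbb R$ are given, $\epsilon=0$, and the target arms are
the subsets $M\subseteq[n]$. For $i\in M$, the function $f_{M,i}$ equals $1$ on
$\cC_i$ and $-\infty$ elsewhere. For $i\notin M$ it is zero. The best target arm
is $\{i:\mu_i\in\cC_i\}$.

\textbf{Linear Transfer Functions.}
Here $f_{a,i}(x)=A_{a,i}x$ for a known real matrix $A$.

\subsection{Assumptions}
Infinite values are allowed, subject to the following requirement, which is
implicit in \cite{nrs}.

\begin{assumption}\label{ass:sums}
No sum defining a target mean or a target confidence bound contains both
$+\infty$ and $-\infty$.
\end{assumption}

As in \cite{nrs}, equal infinities are at distance $0$. An infinity is at
distance $\infty$ from every other point.

\begin{assumption}\label{ass:subg}
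A sample $X$ from source arm $i$ satisfies
$\mathbb E\,e^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all
$\lambda\in\mathbb R$.
\end{assumption}

Assumption~\ref{ass:subg} serves only to supply valid confidence intervals. The
continuity of $f_{a,i}$ at $\mu_i$, which is also assumed in \cite{nrs}, bears on
whether the bound is finite, but is not needed to prove it.

\section{Related Work}\label{sec:related}
The analysis of LUCB by Kalyanakrishnan et al.\ \cite{lucb} fixes a point $c$
separating the best means from the others. It shows that every round before the
last samples an arm whose interval is long compared with its distance from $c$,
and then counts such rounds. The key step, their Lemma~2, goes through the
possible positions of the two selected intervals relative to $c$. Versions of
this analysis appear in Kaufmann and Kalyanakrishnan \cite{kk13} and Jamieson and
Nowak \cite{jn}, and, for game trees, in Garivier et al.\ \cite{gkk} and Kaufmann
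and Koolen \cite{kk17}. We take the separating point and the counting from this
line of work. The freedom to put $c$ anywhere in the gap is also known
\cite{kk13}, \cite[Lemma~14]{kk17}.

Apart from \cite{nrs}, the closest work is that of Huang et al.\ \cite{huang},
whose choice of leader and challenger T-LUCB shares. Their Lemma~9 states, for
$\epsilon=0$, that one of the two intervals contains the midpoint of the gap, and
is proved along the standard LUCB lines. For $\epsilon>0$ one needs more: the
interval containing $c$ must also have length of order $\epsilon$. Our argument
gives both facts at once. Bounding the stopping statistic by the length of a
single interval has a precedent in UGapE \cite{ugape}, which has a different
sampling rule.

The additive model, the algorithm, the form of the bound, and the step from a
long target interval to its largest summand are all due to \cite{nrs}. Our
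contribution is the overlap argument that replaces the case analysis.

\subsection{Subsumed Settings}
As noted in \cite{nrs}, ordinary BAI is the linear problem with $A$ the identity.
TopK identification \cite{lucb} is the linear problem whose rows are the
indicators of the $K$-element subsets of $[n]$. Thresholding at a level $\theta$
\cite{locatelli} is property testing with $\cC_i=(\theta,\infty)$.

\section{Algorithm}\label{sec:alg}
Let $N_i(t)$ be the number of samples of source arm $i$ taken before round $t$,
and let $\widehat\mu_{i,k}$ be the average of its first $k$ samples. Let $b(k)$
be the confidence radius after $k$ samples, written $\beta(k,\delta/(2n))$ in
\cite{nrs}. The source intervals are the running intersections
\[
 \CI_i(t)=\bigcap_{k=1}^{N_i(t)}
 \big[\widehat\mu_{i,k}-b(k),\ \widehat\mu_{i,k}+b(k)\big].
\]
In particular, their lengths satisfy\footnote{This is the only feature of the
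construction that we use. It also holds if the intersection is updated just once
per round and $b$ is nonincreasing.}
\begin{equation}\label{eq:length}
 |\CI_i(t)|\le 2b(k)\qquad\text{for }1\le k\le N_i(t).
\end{equation}
Let $\cE$ be the event that $\mu_i\in\CI_i(t)$ for all $i$ and $t$. The radius
may be any function for which
\begin{equation}\label{eq:coverage}
 \mathbb P(\cE)\ge1-\delta.
\end{equation}
For example, Howard et al.\ \cite{howard} show that the running averages of
i.i.d.\ $1$-sub-Gaussian samples are, with probability at least $1-\alpha$,
within
\[
 r(k,\alpha)=1.7\sqrt{\frac{\log\log(2k)+0.72\log(10.4/\alpha)}{k}}
\]
of their mean for all $k\ge1$ simultaneously. By a union bound,
\begin{equation}\label{eq:stitched}
 b(k)=\sigma\, r(k,\delta/n)
\end{equation}
satisfies \eqref{eq:coverage}.

Write $\osc(g,S)=\sup_S g-\inf_S g$. The interval of target arm $a$ is
$[\ell_a(t),u_a(t)]$, where
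\[
 \ell_a(t)=\sum_{i=1}^n\inf_{\CI_i(t)}f_{a,i},\qquad
 u_a(t)=\sum_{i=1}^n\sup_{\CI_i(t)}f_{a,i},
\]
and the contribution of source arm $i$ to its length is
\[
 w_{a,i}(t)=\osc\big(f_{a,i},\CI_i(t)\big).
\]

\paragraph{The T-LUCB Algorithm}
Start with one pull of every source arm, so that $N_i(1)=1$. In round
$t=1,2,\dots$:
\begin{enumerate}
\item Choose the leader $B_t\in\argmax_a\ell_a(t)$ and the challenger
$C_t\in\argmax_{a\ne B_t}u_a(t)$.
\item If $\ell_{B_t}(t)+\epsilon\ge u_{C_t}(t)$, stop and return $B_t$.
\item Otherwise pull $I_t\in\argmax_i w_{B_t,i}(t)$ and
$J_t\in\argmax_i w_{C_t,i}(t)$.
\end{enumerate}
Ties are broken arbitrarily. A source interval can be empty only outside $\cE$,
and what the algorithm does then is immaterial. Let $\tau$ be the round in which
it stops, with $\tau=\infty$ if it never does. The total number of pulls is
$n+2(\tau-1)$.

\section{Results}\label{sec:results}
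For completeness we begin with the correctness statement of \cite{nrs}.

\begin{theorem}\label{thm:correct}
On $\cE$, whatever the sampling rule, an arm $a$ with
$\ell_a(t)+\epsilon\ge u_{a'}(t)$ for all $a'\ne a$ satisfies
$\nu_a+\epsilon\ge\nu_1$.
\end{theorem}

To state the main theorem, let $s_a$ be the number of $i$ for which $f_{a,i}$ is
not constant, and let
\begin{equation}\label{eq:omega}
 \omega_{a,i}(k)=\sup_{x\in[\mu_i-2b(k),\,\mu_i]}
 \osc\big(f_{a,i},[x,x+2b(k)]\big).
\end{equation}
This is the largest oscillation of $f_{a,i}$ on a closed interval of length
$2b(k)$ that contains $\mu_i$. Given $c\in[\nu_2,\nu_1]$ and
$\eta\in[0,\epsilon]$, define
\begin{equation}\label{eq:tau}
 \tau_{a,i}=\min\Big\{k\ge1:\ \omega_{a,i}(k)<
 \frac{\max\{|c-\nu_a|,\eta\}}{s_a}\Big\}
\end{equation}
and $\tau_i=\max_a\tau_{a,i}$. Here $\min\emptyset=\infty$, and we set
$\tau_{a,i}=1$ if $s_a=0$.

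\begin{theorem}[Sample Complexity of T-LUCB]\label{thm:main}
On $\cE$, and hence with probability at least $1-\delta$, for every
$c\in[\nu_2,\nu_1]$ and $\eta\in[0,\epsilon]$,
\[
 \tau\ \le\ 1+\sum_{i=1}^n(\tau_i-1)\ \le\ \sum_{i=1}^n\tau_i .
\]
\end{theorem}

The main theorem of \cite{nrs} is the bound $\tau\le\sum_i\tau_i$ for
$c=\bar\nu:=(\nu_1+\nu_2)/2$ and $\eta=\epsilon/2$. Taking $\eta=\epsilon$ can
only decrease each $\tau_i$.

For the running examples, put $T(x)=\min\{k\ge1:2b(k)<x\}$. With the radius
\eqref{eq:stitched}, $T(x)$ is of order $1+\sigma^2x^{-2}\log(n/\delta)$, up to
iterated logarithms.

\begin{corollary}\label{cor:property}
In property testing, let $\Delta_i$ be the distance from $\mu_i$ to whichever of
$\cC_i$ and its complement does not contain $\mu_i$. On $\cE$,
\[
 \tau\le\sum_{i=1}^nT(\Delta_i).
\]
\end{corollary}

\begin{corollary}\label{cor:linear}
For a linear transfer function, on $\cE$,
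\[
 \tau\le\sum_{i=1}^nT\Big(\min_a
 \frac{\max\{|\bar\nu-\nu_a|,\epsilon\}}{s_a|A_{a,i}|}\Big),
\]
where a fraction with denominator zero is read as $\infty$.
\end{corollary}

\subsection{Instantiations of Theorem~\ref{thm:main}}
\textbf{BAI.} With $A$ the identity, Corollary~\ref{cor:linear} reads
$\tau\le\sum_iT(\max\{|\bar\nu-\mu_i|,\epsilon\})$.

\textbf{Thresholding Bandits.} With $\cC_i=(\theta,\infty)$,
Corollary~\ref{cor:property} reads $\tau\le\sum_iT(|\mu_i-\theta|)$.

\section{Conclusion}\label{sec:conclusion}
The bound for T-LUCB comes down to the fact that the union of two overlapping
intervals is an interval. This step uses only the order of the confidence bounds
and the fact that they enclose the means. Additivity enters afterwards, to pass
from a long target interval to an undersampled source arm. To treat other
transfer functions, it is this second step that would need replacing.

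\newpage
\onecolumn
\appendices

\section{Comparison with the Analysis in \cite{nrs}}\label{app:comparison}
Nothing in this appendix is needed for the proofs.

\textbf{The Statement.} Three pieces of notation in \cite{nrs} need
interpretation. In each we follow the usage in the original proof.
\begin{enumerate}
\item The coverage condition is displayed there with the source index
unquantified. It is applied to all source arms jointly, which is
\eqref{eq:coverage}.
\item The printed definition of $s_a$ asks that $f_{a,i}(x)\ne f_{a,i}(y)$ for
all $x,y$. The accompanying text and examples show that ``for some $x,y$'' is
meant.
\item The intervals there have radius $\beta(k,\delta/(2n))$, while the
definition of $\tau_{a,i}$ and the proof write $\beta(k,\delta)$ for this radius.
We use $b(k)$ in both places.
\end{enumerate}
The third reading is forced. Consider ordinary BAI with $\epsilon=0$, noiseless
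samples, means $(1,0,\dots,0)$, and the radius \eqref{eq:stitched} with
$\sigma=1$. Then $b(k)^2\ge2\log(n)/k$, and stopping requires $u_a<1$ for all
$a\ge2$. Each of these arms therefore needs more than $2\log n$ pulls, and
$\tau=\Omega(n\log n)$. Thresholds computed at the fixed level $\delta$ would sum
to $O(n)$.

\textbf{The Proof.} After its lemma on the good event, \cite{nrs} proves three
further lemmas. The central one asserts that some $a\in\{B_t,C_t\}$ has
$u_a-\ell_a\ge\max\{|\bar\nu-\nu_a|,\epsilon/2\}$. It obtains the first term by
excluding four arrangements of the intervals around $\bar\nu$, and the second
from a separate bound on the sum of their lengths.

Two points in that argument need additional work. The two parts might select
different arms. Also, two of the exclusions use $u_{B_t}>\bar\nu$, which fails for
the short leader in our introduction. The assertion itself is true. In the proof
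below, the chain \eqref{eq:chain} makes both candidate intervals longer than
$\epsilon$, so whichever contains $c$ serves for both terms.

\section{Proofs of Results}\label{app:proofs}
\subsection{Miscellaneous Results}
We drop the round $t$ from the notation. On $\cE$, comparing the defining sums
term by term gives\footnote{The inequality $u_a-\ell_a\le\sum_iw_{a,i}$ is an
equality when all terms are finite, and is trivial when some $w_{a,i}=\infty$.
The only other possibility is that some $f_{a,i}$ is identically $+\infty$ or
identically $-\infty$ on $\CI_i$, and then $u_a=\ell_a$.}
\begin{equation}\label{eq:basic}
 \ell_a\le\nu_a\le u_a
 \qquad\text{and}\qquad
 u_a-\ell_a\le\sum_{i=1}^nw_{a,i}\le s_a\max_iw_{a,i}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
For every $a'\ne a$ we have
$\nu_a+\epsilon\ge\ell_a+\epsilon\ge u_{a'}\ge\nu_{a'}$.
\end{proof}

\subsection{Results for Additive Transfer Functions}
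\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cE$ and fix a round in which the algorithm does not stop. Let
$D\in\{B,C\}$ have the larger upper bound. The choice of $B$, the failed stopping
test and the choice of $D$ give, in that order,
\begin{equation}\label{eq:chain}
 \ell_a+\epsilon\ \le\ \ell_B+\epsilon\ <\ u_C\ \le\ u_a
 \qquad\text{for }a\in\{C,D\}.
\end{equation}
So the intervals of $C$ and $D$ are both longer than $\epsilon$ and both contain
$u_C$. Their union is therefore an interval. It contains $c$, because $B\ne C$
and
\[
 \ell_C=\min\{\ell_B,\ell_C\}\le\min\{\nu_B,\nu_C\}\le\nu_2\le c\le\nu_1
 \le\max_{a}u_a=u_D .
\]

Take $a\in\{C,D\}$ whose interval contains $c$, and let $i$ be the source arm
pulled for $a$. This interval also contains $\nu_a$ and is longer than
$\epsilon\ge\eta$; in particular $s_a\ge1$. Hence, for every $1\le k\le N_i$,
\[
 \max\{|c-\nu_a|,\eta\}\ \le\ u_a-\ell_a\ \le\ s_a\,w_{a,i}\ \le\
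 s_a\,\omega_{a,i}(k).
\]
The middle step is \eqref{eq:basic} with the choice of $i$. The last holds because
$\CI_i$ contains $\mu_i$ and has length at most $2b(k)$ by \eqref{eq:length}, so
its left endpoint can serve as $x$ in \eqref{eq:omega}. Comparing with
\eqref{eq:tau} gives $N_i<\tau_{a,i}\le\tau_i$.

Thus every round that does not stop pulls some arm $i$ with $N_i<\tau_i$. Since
$N_i$ starts at $1$, this happens for a given $i$ in at most $\tau_i-1$ rounds.
Therefore $\tau-1\le\sum_i(\tau_i-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:property}]
Here $\nu_1$ is finite and $\nu_2\le\nu_1-1$. Take $c=\nu_1-\frac12$, so that
$|c-\nu_M|>0$ for all $M$. If $2b(k)<\Delta_i$, then every $f_{M,i}$ is constant
on $[\mu_i-2b(k),\mu_i+2b(k)]$, and so $\omega_{M,i}(k)=0$. Hence
$\tau_i\le T(\Delta_i)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Take $c=\bar\nu$ and $\eta=\epsilon$. The numerators in \eqref{eq:tau} are
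positive, since $\epsilon>0$ or $\nu_1>\nu_2$. As
$\omega_{a,i}(k)=2|A_{a,i}|b(k)$, we get
\[
 \tau_{a,i}=T\Big(\frac{\max\{|\bar\nu-\nu_a|,\epsilon\}}{s_a|A_{a,i}|}\Big).
\]
The function $T$ is nonincreasing, so the maximum over $a$ is attained at the
smallest argument.
\end{proof}

\end{document}
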